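# Making the Most of Parallel Composition in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy loss of a set of $t$ queries is governed by its maximum overlap $\gamma$, the largest number of queries that cover one row of the data domain. Smith et al. proved this for $f$-differential privacy, showed that computing $\gamma$ is NP-hard for predicate queries, and proposed upper bounds that carry no approximation guarantee. We determine how good a polynomial-time upper bound can be. For every constant $c$, one can compute a bound that is at most $t^{1-c/\gamma}+\gamma+1$. Assuming the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$, we prove a matching lower bound for all values of the overlap at once. It follows that the optimal approximation ratio is $\Theta(t/\log t)$, and that there is a threshold at logarithmic overlap. If $\gamma=O(\log t)$, almost all of the cost of sequential composition can be saved efficiently. If the overlap may grow faster, no fixed fraction can be saved in the worst case. The hardness extends to mechanisms that add correlated Gaussian noise.

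## 1 Introduction

Under sequential composition, a data custodian pays for every query that it answers. Under parallel composition [2], queries on disjoint parts of the domain are paid for only once. Smith, Asghar, Gioiosa, Mrabet, Gaspers and Tyler [1] proved a composition theorem that covers everything in between. For example, if each of $t$ queries is answered under $\mu$-Gaussian differential privacy and no row is covered by more than $\gamma$ of them, then the combined privacy parameter is $\mu\sqrt\gamma$ instead of $\mu\sqrt t$.

To use this theorem, the custodian needs a number $\tilde\gamma$ that is never below $\gamma$. We call an algorithm that produces such a number an *accountant*. We consider the query class of [1], conjunctions of predicates on individual attributes. Computing $\gamma$ exactly is NP-hard for this class [1, 4]. Smith et al. therefore use
$$\gamma\le\omega\le\chi\le t,$$
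where $\omega$ and $\chi$ are the clique and chromatic numbers of the graph of pairwise overlaps. These bounds work well in their experiments, but can be too large by a factor of $t/2$ (Section 5).

This leaves open how much of the saving promised by the composition theorem can be obtained efficiently. Known results on cliques exclude approximation ratios of $t^{1-\xi}$ [6, 7] and, under a stronger assumption, $t/2^{(\log t)^{3/4+\xi}}$ [8]. We replace both the NP-hardness theorem and the graph bounds of [1] by bounds that match each other.

- For every constant $c$, we give a deterministic polynomial-time accountant that reports at most $t^{1-c/s}+s+1$ whenever $\gamma\le s$ (Section 6). Its approximation ratio is $O(t/\log t)$. We also give a version for arbitrary trade-off functions.
- Our main contribution is the converse (Section 4). Assuming randomized $\mathrm{FPT}\neq\mathrm{W}[1]$, every polynomial-time accountant reports at least $(1-\eta)t^{1-c/s}$ on some inputs with $\gamma\le s$. Here $\eta>0$ is arbitrary, and $c$ depends only on $\eta$ and the accountant. Thus no ratio $o(t/\log t)$ is possible, and maximum overlap is strictly harder to approximate than the clique number.
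- Correlating the noise does not avoid the problem. Every efficiently computed Gaussian noise distribution has average variance $\Omega(t)$ on some sets of queries for which variance $O(\log t)$ would be private (Section 4.5).

## 2 $f$-Differential Privacy and Optimal Parallel Composition

### 2.1 Preliminaries

A *domain* is a product $\mathbb D=A_1\times\dots\times A_m$ of non-empty finite sets called *attributes*. Its elements are *rows*, and a *data set* is a finite multiset of rows. Two data sets are *neighboring* if one is obtained by adding a row to the other. We write $[t]=\{1,\dots,t\}$, and $\log$ has base 2.

The *trade-off function* $T(P,P')$ maps $\alpha$ to the least type-II error of a test of $P$ against $P'$ with type-I error at most $\alpha$. It is convex. A mechanism $M$ is *$f$-DP* if $T(M(D),M(D'))\ge f$ for all neighboring $D,D'$. The tensor product is defined by $T(P_1,P_1')\otimes T(P_2,P_2')=T(P_1\times P_2,P_1'\times P_2')$. It is commutative, associative and monotone in each argument, and $f\otimes g\le f$. A mechanism is *$\mu$-GDP* if it is $G_\mu$-DP, where $G_\mu=T(\mathcal N(0,1),\mathcal N(\mu,1))$. One has $G_\mu\otimes G_\nu=G_{\sqrt{\mu^2+\nu^2}}$. These facts are from [3].

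### 2.2 Composition

Given subsets $\mathbb D_1,\dots,\mathbb D_t$ of $\mathbb D$ and trade-off functions $f_1,\dots,f_t$, let
$$f_\gamma=\operatorname{lce}\Big\{\bigotimes_{i\in I}f_i \;:\; I\subseteq[t],\ \bigcap_{i\in I}\mathbb D_i\ne\emptyset\Big\},$$
where lce denotes the largest convex function lying below all the given functions.

**Theorem 1** (Smith et al. [1]). *Suppose that $M_i$ is $f_i$-DP and receives only $D\cap\mathbb D_i$ and the earlier outputs. Then the composition of $M_1,\dots,M_t$ is $f_\gamma$-DP.*

The following simple observation shows that any analysis based on the sets $\mathbb D_i$ and the functions $f_i$ has to bound $f_\gamma$.

**Lemma 1.** *Suppose that $f_i=T(P_i,P_i')=T(P_i',P_i)$ for all $i$. There are mechanisms as in Theorem 1 whose composition is $f$-DP only for trade-off functions $f\le f_\gamma$.*

*Proof.* Let $M_i$ sample independently from $P_i$ if $|D\cap\mathbb D_i|$ is even, and from $P_i'$ otherwise. This is $f_i$-DP. If $x\in\bigcap_{i\in I}\mathbb D_i$, the neighbors $\emptyset$ and $\{x\}$ give
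$$f\le\bigotimes_{i:\,x\in\mathbb D_i}f_i\le\bigotimes_{i\in I}f_i.$$
Since $f$ is convex, $f\le f_\gamma$. ∎

## 3 Predicate Queries and Maximum Overlap

### 3.1 Predicate Queries and Accountants

A *predicate query* has the form $q(x)=\phi_1(x_1)\wedge\dots\wedge\phi_m(x_m)$, where $\phi_j:A_j\to\{0,1\}$. It *covers* $x$ if $q(x)=1$, and its answer on a data set is the number of rows that it covers. Queries *overlap* if some row is covered by all of them. The *maximum overlap* $\gamma(Q)$ of $Q=(q_1,\dots,q_t)$ is the largest number of its queries that overlap. If $\mathbb D_i$ is the set covered by $q_i$ and every $f_i$ equals $f$, then $f_\gamma=f^{\otimes\gamma(Q)}$.

Predicates are given by their truth tables, and running times are measured against the total length of the input. Whether given queries overlap can be tested in polynomial time, by intersecting their predicates on each attribute.

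**Definition 1.** An *accountant* is a deterministic algorithm $\mathcal A$ that maps any $t$ predicate queries $Q$ to an integer $\mathcal A(Q)$ with $\gamma(Q)\le\mathcal A(Q)\le t$. Its *worst-case report* is
$$R_{\mathcal A}(t,s)=\max\{\mathcal A(Q): Q\text{ has }t\text{ queries and }\gamma(Q)\le s\}.$$
It has *ratio* $\rho(t)$ if $R_{\mathcal A}(t,s)\le\rho(t)s$ for all $s\in[t]$.

In the terminology of [1], the *utility gain* over sequential composition is $1-\mathcal A(Q)/t$.

### 3.2 The Optimal Accountant

**Hypothesis 1.** There is no constant $a$ such that, for every fixed $k$, some bounded-error randomized algorithm decides in time $O(n^a)$ whether an $n$-vertex graph has a $k$-clique.

This is the conjecture $\mathrm{FPT}\ne\mathrm W[1]$ for randomized algorithms that may depend on $k$. It asks only that the exponent be unbounded, at any rate of growth. We do not use the Exponential Time Hypothesis, refutations of which were announced in October 2026 (see [27]).

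**Theorem 2** (Main theorem).

1. *For every integer $c\ge1$ there is a polynomial-time accountant $\mathcal A$ such that, for all $t\ge2$ and all $s\in[t]$,*
$$R_{\mathcal A}(t,s)\le t^{1-c/s}+s+1.$$
2. *Assume Hypothesis 1. For every polynomial-time accountant $\mathcal A$ and every $\eta\in(0,1)$ there is a constant $c$ such that, for infinitely many $t$ and all $s\in[t]$,*
$$R_{\mathcal A}(t,s)\ge(1-\eta)\,t^{1-c/s}.$$

Part 1 is proved in Section 6 and part 2 in Section 4. Since $R_{\mathcal A}(t,s)\ge s$ for every accountant, the term $s$ in part 1 is also needed.

**Corollary 1.** *Assume Hypothesis 1.*

1. *Some polynomial-time accountant has ratio $O(t/\log t)$, and none has ratio $o(t/\log t)$.*
2. *If $s(t)=O(\log t)$ and $\eta>0$, then some polynomial-time accountant has $R_{\mathcal A}(t,s(t))\le\eta t$ for all large $t$. If $s(t)/\log t\to\infty$, then every polynomial-time accountant has $\limsup_t R_{\mathcal A}(t,s(t))/t=1$.*

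*Proof.* The inequality $ye^{-y}\le1/e$ with $y=(c\ln t)/s$ gives $t^{1-c/s}/s\le t/(ec\ln t)$. So the accountant of Theorem 2(1) has ratio $t/(ec\ln t)+2$. In the other direction, Theorem 2(2) with $s=\lceil\ln t\rceil$ gives $R_{\mathcal A}(t,s)\ge(1-\eta)e^{-c}t$ infinitely often.

For the second part, if $s\le C\ln t$ then $t^{-c/s}\le e^{-c/C}$, which is below $\eta/2$ for large $c$. If $s/\log t\to\infty$ then $t^{-c/s}\to1$ for every $c$, and $\eta$ in Theorem 2(2) is arbitrary. ∎

## 4 Hardness of Maximum Overlap

The reduction has two steps. We attach labels to attribute values so that a $k$-clique gives a row with $O(k^2)$ labels, while in the absence of a $k$-clique every row has $\Omega((\log n)/k^2)$ labels. We then let each query ban a random set of labels. We describe the second step first, since it shows what the first must achieve.

### 4.1 Labelled Domains and Random Queries

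**Definition 2.** A *labelled domain* is a domain together with a finite set $\Lambda$ of labels and, for each value of each attribute, a subset of $\Lambda$. The labels of a row are the union of the label sets of its values. The *cost* of the domain is the least number of labels of a row.

Computing the cost is the depth-three minimum monotone satisfying assignment problem [19].

**Random queries.** Fix an integer $K\ge1$ and a real $\lambda>0$. Each of $t$ queries *bans* each label with probability $1-e^{-\lambda/K}$, all choices being independent. On every attribute, a query accepts exactly the values that carry none of its banned labels. This defines a predicate query, and it covers a row if and only if it bans no label of that row. In our reductions the probability is rounded to polynomially many bits. This changes the output distribution by an exponentially small amount, which we ignore.

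The next lemma is a version of Lin's threshold graph argument [11].

**Lemma 2.** *Let $Q$ consist of $t$ such queries, and let $L,s\ge1$ be integers.*

1. *If the cost is at most $K$ and $0<\theta<1$, then $\gamma(Q)\ge(1-\theta)te^{-\lambda}$ except with probability at most $\exp(-\theta^2te^{-\lambda}/2)$.*
2. *If the cost is at least $L$, and*
$$\lambda L\ge4K\ln t,\qquad \lambda s\ge2K\ln|\Lambda|,\tag{1}$$
*then $\gamma(Q)<s$ except with probability at most $t^{-s}$.*

*Proof.* A row with at most $K$ labels is covered by each query independently with probability at least $e^{-\lambda}$. Part 1 follows from the Chernoff bound.

For part 2, if $\gamma(Q)\ge s$ then there are $s$ queries and $L$ labels such that none of these queries bans any of these labels. The probability of this is at most
$$t^s\,|\Lambda|^L\,e^{-\lambda sL/K}.$$
By (1), $t^s\le e^{\lambda sL/(4K)}$ and $|\Lambda|^L\le e^{\lambda sL/(2K)}$. So the probability is at most $e^{-\lambda sL/(4K)}\le t^{-s}$. ∎

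Suppose that $K$ and $\lambda$ are constants and $|\Lambda|=n^{\Theta(1)}$. Then (1) allows $\log t=\Theta(L)$ and $s=\Theta(\log n)$. To reach $s=O(\log t)$, we therefore need $L=\Omega(\log n)$.

### 4.2 A Logarithmic Gap for the Cost

Let $G=(V,E)$ be a simple graph with $n$ vertices, and let $2\le k\le(\log n)^{1/5}$. Put
$$J=2k^2+1,\qquad K=k+J,\qquad L=\Big\lfloor\frac{\log n}{J}\Big\rfloor,\qquad B=\lceil n^{1/k}\rceil.\tag{2}$$
We take $n$ to be sufficiently large. All $o(1)$ terms are uniform over this range of $k$.

The vertices will be labels. A row with $L$ vertex labels offers $L^k$ candidate cliques, and we want one attribute that points out a missing edge in each candidate. There are too many ways of doing this to have an attribute for each. We cut the number of candidates to $L$ by making the row also pay for short fingerprints of $k$-tuples. Short fingerprints have collisions, and the next lemma resolves them.

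**Lemma 3.** *Let $h_1,\dots,h_J:V\to[B]$ be independent uniformly random functions. With probability $1-o(1)$, the following holds for every $S\subseteq V$ with $|S|\le L$. One can assign to each $v\in S$ a set $\tau(v)\subseteq[J]$ of size $2k$ so that, for every $j$, the function $h_j$ is injective on $\{v\in S:j\notin\tau(v)\}$.*

*Proof.* We first show that with probability $1-o(1)$,
$$\sum_{j=1}^J|h_j(S)|\ge(J-2k)|S|\qquad\text{whenever }|S|\le L.\tag{3}$$
Fix $S$ of size $i\le L$, and reveal the $Ji$ values $h_j(v)$, $v\in S$, one at a time. Call a value a *repeat* if it equals an earlier value of the same function. Given the past, each value is a repeat with probability at most $L/B$. If (3) fails for $S$, there are at least $2ki$ repeats. This has probability at most $2^{Ji}(L/B)^{2ki}$. Since $B^{2k}\ge n^2$, the probability that (3) fails for some $S$ is at most
$$\sum_{i\ge1}\big(n\,2^J(L/B)^{2k}\big)^i\le\sum_{i\ge1}\big(2^JL^{2k}/n\big)^i=o(1),$$
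where we used $2^JL^{2k}=n^{o(1)}$.

Now assume (3) and fix $S$. Make $J-2k$ copies of each $v\in S$, and join each copy to the $J$ pairs $(j,h_j(v))$. Any set of copies that comes from the vertices of $S'\subseteq S$ has at most $(J-2k)|S'|$ members, and by (3) it has at least that many neighbors. By Hall's theorem, all copies can be matched to distinct pairs. The copies of $v$ are matched to pairs with $J-2k$ distinct indices $j$. Let $\tau(v)$ consist of the other $2k$ indices. If $j\notin\tau(u)\cup\tau(v)$ and $h_j(u)=h_j(v)$, then a copy of $u$ and a copy of $v$ are matched to the same pair, so $u=v$. ∎

**Theorem 3.** *There is a randomized algorithm that, given $G$ and $k$, builds a labelled domain with at most $n^2$ labels and at most $n^6$ attribute values in total, such that:*

1. *if $G$ has a $k$-clique, then the cost is at most $K$;*
2. *otherwise, with probability $1-o(1)$, the cost is greater than $L$.*

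*It runs in time $n^{O(1)}$, with an exponent that does not depend on $k$.*

*Proof.* **Labels.** Choose $h_1,\dots,h_J$ as in Lemma 3. Let $F=[J]\times[B]^k$ be the set of *fingerprints*, and let $\Lambda$ be the disjoint union of $V$ and $F$. We have $|F|\le J2^kn$, so $|\Lambda|\le n^2$.

**Challenges.** A *challenge* is a pair of maps $(\tau,\sigma)$. The map $\tau$ assigns to each vertex a subset of $[J]$ of size $2k$. The map $\sigma$ assigns to each fingerprint a pair $(a,b)$ with $1\le a<b\le k$. Choose $n^2$ challenges independently and uniformly. We claim that with probability $1-o(1)$:

> (U) Every way of prescribing the values of a challenge on at most $L$ labels agrees with one of the chosen challenges.

Each label has at most $2^J$ possible values. So a fixed prescription agrees with a random challenge with probability at least $2^{-JL}\ge1/n$, and is missed by all $n^2$ challenges with probability at most $e^{-n}$. There are at most $(1+2^J|\Lambda|)^L=2^{O(\log^2n)}$ prescriptions, and the claim follows.

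**Attributes.** There is one attribute for each chosen challenge $(\tau,\sigma)$. Its values are the tuples $(j,z,u,v)$ with $(j,z)\in F$ and $u,v\in V$ that satisfy
$$uv\in E,\qquad h_j(u)=z_a,\qquad h_j(v)=z_b,\qquad j\notin\tau(u)\cup\tau(v),\tag{4}$$
where $(a,b)=\sigma(j,z)$. Such a value carries the three labels $(j,z)$, $u$ and $v$. To keep the attribute non-empty, we add one dummy value that carries all of $\Lambda$. Each attribute has at most $|F|n^2+1\le n^4$ values. This gives the stated size and running time.

**Suppose that $x_1,\dots,x_k$ is a clique.** Put $z^j=(h_j(x_1),\dots,h_j(x_k))$. We exhibit a row whose labels are among the $K$ labels
$$x_1,\dots,x_k,\ (1,z^1),\dots,(J,z^J).$$
Consider the attribute of $(\tau,\sigma)$. The sets $\tau(x_1),\dots,\tau(x_k)$ contain at most $2k^2<J$ indices in total, so some $j$ lies in none of them. With $(a,b)=\sigma(j,z^j)$, the tuple $(j,z^j,x_a,x_b)$ satisfies (4). Take it as the value of this attribute.

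**Suppose that $G$ has no $k$-clique.** Assume (U) and the conclusion of Lemma 3, and suppose that some row has at most $L$ labels. It uses no dummy value, because $|\Lambda|>L$. Let $S\subseteq V$ and $F'\subseteq F$ be its labels. We prescribe a challenge on $S\cup F'$.

On $S$, take $\tau$ from Lemma 3. Now let $(j,z)\in F'$. For each $a\in[k]$, there is at most one $v\in S$ with $j\notin\tau(v)$ and $h_j(v)=z_a$. If it exists, call it $v_a(j,z)$. Since $G$ has no $k$-clique, there are $a<b$ such that $v_a(j,z)$ and $v_b(j,z)$ are not both defined, or are defined but not adjacent. (Equal vertices are not adjacent.) Put $\sigma(j,z)=(a,b)$.

By (U), some chosen challenge extends this prescription. Let $(j,z,u,v)$ be the value of the row on the corresponding attribute. Then $(j,z)\in F'$ and $u,v\in S$. With $(a,b)=\sigma(j,z)$, condition (4) says that $u=v_a(j,z)$, that $v=v_b(j,z)$, and that these vertices are adjacent. This contradicts the choice of $\sigma(j,z)$. ∎

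### 4.3 Proof of the Lower Bound

**Proposition 1.** *Fix $\eta\in(0,1)$ with $1/\eta$ an integer. With the parameters in (2), put*
$$t=\big\lfloor e^{\eta L/(8K)}\big\rfloor,\qquad c=256K^2J/\eta.$$
*Given $G$, $k$ and an integer $s$ with $c\le s\le t$, one can generate $t$ predicate queries $Q$ in randomized time $n^{O(1)}$, with an exponent independent of $k$, such that:*

1. *if $G$ has a $k$-clique, then $\gamma(Q)\ge(1-\eta)t^{1-c/s}$ except with probability at most $e^{-\eta^2\sqrt t/8}$;*
2. *otherwise, $\gamma(Q)<s$ with probability $1-o(1)$.*

*Proof.* We have $t\le n$ and $\ln t=\Theta(\eta(\log n)/k^4)$, which tends to infinity. For large $n$,
$$\ln t\ge\frac{\eta L}{16K}\ge\frac{\eta\ln n}{32KJ},\qquad\text{so}\qquad c\ln t\ge8K\ln n.$$
Take the domain of Theorem 3 and generate random queries with
$$\lambda=\max\Big\{\frac\eta2,\ \frac{c\ln t}{2s}\Big\}.$$
Then $\lambda L\ge\eta L/2\ge4K\ln t$, and $\lambda s\ge(c\ln t)/2\ge4K\ln n\ge2K\ln|\Lambda|$. So (1) holds, and part 2 follows from Theorem 3 and Lemma 2(2).

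Since $s\ge c$, we have $\lambda\le(\ln t)/2$ and hence $te^{-\lambda}\ge\sqrt t$. Also,
$$(1-\eta/2)\,te^{-\lambda}\ge(1-\eta/2)\,e^{-\eta/2}\,t^{1-c/(2s)}\ge(1-\eta)\,t^{1-c/s}.$$
Part 1 follows from Lemma 2(1) with $\theta=\eta/2$. ∎

*Proof of Theorem 2(2).* By decreasing $\eta$, we may assume that $1/\eta$ is an integer. Suppose that for some $\mathcal A$ and $\eta$, no constant has the stated property. Fix $k\ge2$ and take $c$ from Proposition 1. For every sufficiently large $t$ there is then some $s^*\in[t]$ with
$$R_{\mathcal A}(t,s^*)<(1-\eta)t^{1-c/s^*}.$$
As the left side is at least 1, we have $s^*>c$.

Given a large graph $G$, apply Proposition 1 for every integer $s$ with $c\le s\le t$, obtaining queries $Q_s$. Answer "no $k$-clique" if and only if $\mathcal A(Q_s)<(1-\eta)t^{1-c/s}$ for some $s$. These comparisons can be made exactly by taking $s$th powers.

If $G$ has a $k$-clique, the error probability is at most $te^{-\eta^2\sqrt t/8}=o(1)$, because $\mathcal A(Q_s)\ge\gamma(Q_s)$. If it has none, then $\gamma(Q_{s^*})<s^*$ with probability $1-o(1)$, and the answer is then correct. Graphs below a size depending on $k$ are handled by exhaustive search.

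For every fixed $k$, this algorithm takes time $O(n^a)$, where $a$ depends only on $\mathcal A$. This contradicts Hypothesis 1. ∎

The proof also covers randomized accountants whose report is at least $\gamma(Q)$ with probability $2/3$, by taking the median of $t$ runs. The large report then occurs with probability at least $1/3$.

### 4.4 Smaller Domains and Other Assumptions

The ratio lower bound holds even when the domain has a much shorter description than the list of queries. Weaker forms of Corollary 1(2) hold without Hypothesis 1.

**Proposition 2.** *Let $\mathcal A$ be a polynomial-time accountant and let $0<\xi<1$.*

1. *Under Hypothesis 1, $\mathcal A$ does not have ratio $o(t/\log t)$ even on domains with at most $t^\xi$ attribute values in total.*
2. *Suppose that for no $\delta>0$ can 3SAT with $r$ clauses be decided in randomized time $2^{O(r^{1-\delta})}$. Then $\limsup_t R_{\mathcal A}(t,(\log t)^{1+\xi})/t=1$.*
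3. *If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then $\limsup_t R_{\mathcal A}(t,t^\xi)/t=1$.*

*Proof.* (1) Fix $k$ and put $\ell=\lceil6/\xi\rceil$. On the domain of Theorem 3, generate $t=n^\ell$ random queries with $\lambda=4K(\ln t)/L\le8KJ\ell$. Condition (1) holds with $s=\lceil L/\ell\rceil\le\log t$. By Lemma 2, with probability $1-o(1)$ the overlap is at least $\frac12e^{-8KJ\ell}t$ if there is a $k$-clique, and at most $\log t$ otherwise. Ratio $o(t/\log t)$ separates these cases for large $n$. The exponent of the running time does not depend on $k$, contrary to Hypothesis 1.

For the other two parts, suppose that the upper limit is below $1-2\eta$, where $1/\eta$ is an integer.

(2) Let $0<\delta<1/6$ and split the clauses evenly into $k=\lceil r^\delta\rceil$ groups. Create a vertex for each group and each satisfying assignment of the variables in that group. Join consistent assignments from different groups. The graph has a $k$-clique if and only if the formula is satisfiable. Pad it with isolated vertices to size $n=2^{\lceil4r^{1-\delta}\rceil}$. For large $r$ we have $k\le(\log n)^{1/5}$.

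Apply Proposition 1 with $s=\lceil c(\ln t)/\eta\rceil$. Here $\ln t=\Theta(r^{1-5\delta})$ and $s=\Theta(r^{1+\delta})$, so $s\le(\log t)^{1+\xi}$ if $\delta$ is small enough. With probability $1-o(1)$, a satisfiable formula gives overlap at least $(1-\eta)e^{-\eta}t\ge(1-2\eta)t$, and an unsatisfiable one gives overlap below $s$. So $\mathcal A$ decides satisfiability in time $n^{O(1)}=2^{O(r^{1-\delta})}$.

(3) Dinur and Safra [19] proved that, given a labelled domain of description length $N$ and an integer $K\le N$, it is NP-hard to distinguish cost at most $K$ from cost greater than $K\cdot2^{(\log N)^{1-o(1)}}$. Apply Lemma 2 with
$$L=K\lceil\log^2N\rceil,\quad \lambda=\theta=\eta,\quad t=N^{\lceil2/\xi\rceil},\quad s=\lceil2K(\ln N)/\eta\rceil.$$
For large $N$, condition (1) holds and $s\le t^\xi$. With probability $1-o(1)$, the two cases give overlap at least $(1-2\eta)t$ and below $s$, respectively. So $\mathcal A$ separates them. ∎

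### 4.5 Correlated Noise

Gaussian matrix mechanisms (see, e.g., [21]) add correlated noise and do not explicitly report an overlap. The lower bound applies to them as well. Write $Q(D)\in\mathbb R^t$ for the vector of answers.

**Theorem 4.** *Assume Hypothesis 1, and fix a rational $\mu>0$ and $\eta\in(0,1)$. Suppose that a deterministic polynomial-time algorithm maps each $Q$ to a rational covariance matrix $\Sigma(Q)$ such that $Q(D)+\mathcal N(0,\Sigma(Q))$ is $\mu$-GDP. Then there is a constant $C$ such that, for infinitely many $t$, some $Q$ with $t$ queries satisfies*
$$\gamma(Q)\le C\log t\qquad\text{and}\qquad\frac{\operatorname{tr}\Sigma(Q)}t\ge(1-\eta)\frac t{4\mu^2}.$$

On these queries, independent noise of variance $C(\log t)/\mu^2$ would be private. The constant $1/4$ is optimal, since Lebeda [20] achieves variance $(\sqrt t+1)^2/(4\mu^2)$ for any $t$ counting queries.

*Proof.* Given $Q$, add $t$ binary attributes, and let the $i$th query also require that the $i$th new attribute equal 1. The resulting queries $Q^+$ have the same maximum overlap $\gamma$ as $Q$. Write $\Sigma=\Sigma(Q^+)$, and let $I$ index $\gamma$ overlapping queries.

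Let $u\in\mathbb R^t$ have independent uniform signs on $I$ and zeros elsewhere. Let $v$ be the indicator vector of $\{i:u_i=1\}$. By setting the new attributes suitably, we find a row $x$ with $Q^+(\{x\})=v$. Project the output of the mechanism onto $u$. On the neighbors $\emptyset$ and $\{x\}$, this gives two normal distributions of variance $u^{\mathsf T}\Sigma u$ whose means differ by $\|v\|_1$. Hence $\|v\|_1^2\le\mu^2u^{\mathsf T}\Sigma u$. Taking expectations,
$$\gamma^2/4=(\mathbb E\|v\|_1)^2\le\mu^2\sum_{i\in I}\Sigma_{ii}\le\mu^2\operatorname{tr}\Sigma.$$
So $\mathcal A(Q)=\min\{t,\lfloor2\mu\sqrt{\operatorname{tr}\Sigma(Q^+)}\rfloor\}$ is a polynomial-time accountant.

Apply Theorem 2(2) with $\eta/4$ in place of $\eta$, and take $s=\lceil4c(\ln t)/\eta\rceil$. For infinitely many $t$, we obtain $Q$ with $\gamma(Q)\le s$ and $\mathcal A(Q)\ge(1-\eta/2)t$. Then $Q^+$ has the required properties. ∎

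## 5 Connection to Graphs

The *query graph* of [1, 5] has a vertex for each query and an edge for each overlapping pair. It can miss almost all of the available saving.

**Example 1.** Take one attribute whose values are the two-element subsets of $[t]$, and let $q_i$ accept the subsets that contain $i$. Then $\gamma=2$, but the query graph is complete, so $\omega=\chi=t$. The accountant of Theorem 2(1) with $c=2$ reports at most 4. ∎

Conversely, the clique number of any graph on $[t]$ is a maximum overlap. For each non-edge $\{i,j\}$ with $i<j$, create a binary attribute on which $q_i$ requires 0 and $q_j$ requires 1. A set of queries then overlaps exactly when it is a clique. This is how the lower bounds of [6, 7, 8] carry over.

Theorem 2 cannot be obtained in this way. The clique number has an $O(t/\log^2t)$-approximation [9]. Multiplying its output by the approximation factor gives a safe bound with that ratio on any class of inputs where $\gamma=\omega$. Under Hypothesis 1, no such ratio is possible for general predicate queries.

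## 6 Computing Maximum Overlap

Our algorithms split the queries into blocks and search each block exhaustively. This is Halldórsson's partitioning method [10], with the blocks tuned to the overlap being certified.

### 6.1 Equal Budgets

*Proof of Theorem 2(1).* For each $s\in[t]$, put $p=t^{-c/s}$. We describe a test that passes whenever $\gamma(Q)\le s$. Whenever it passes, it yields an integer upper bound on $\gamma(Q)$ that is at most $pt+s+1$. The accountant runs all $t$ tests and returns the minimum of $t$ and the bounds obtained.

**Case $p\le1/2$.** Put $b=\lceil s/p\rceil$ and split the queries into $\lceil t/b\rceil$ blocks of size at most $b$. The test passes if no $s+1$ queries from one block overlap. This holds if $\gamma(Q)\le s$. If the test passes, then
$$\gamma(Q)\le s\lceil t/b\rceil\le pt+s.$$
Since $b\le(s+1)/p$ and $e\le p^{-3/2}$, the number of overlap checks per block is at most
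$$\binom b{s+1}\le(e/p)^{s+1}\le p^{-5s}=t^{5c}.$$

**Case $p>1/2$.** Put $\theta=1-p$, $g=\lfloor1/(2\theta)\rfloor\ge1$ and $h=\lceil(s+1)/g\rceil$. Form $w=\lfloor t/(2hg)\rfloor$ disjoint blocks, each consisting of $2h$ chunks of $g$ queries. The test passes if, in every block, no union of $h$ chunks overlaps. This holds if $\gamma(Q)\le s$, because $hg\ge s+1$.

If the test passes, then in every block, every row fails a query in each of at least $h$ chunks. Hence
$$\gamma(Q)\le t-wh\le t-\frac t{2g}+h\le pt+s+1.$$
We have $g\ge1/(4\theta)$ and $\theta\le\ln(1/p)=(c\ln t)/s$. So $h\le8\theta s+1\le8c\ln t+1$, and the number of checks per block is at most $4^h\le4t^{12c}$.

In total, the accountant makes $O(t^{12c+2})$ overlap checks, each in polynomial time. ∎

### 6.2 Arbitrary Trade-off Functions

**Proposition 3.** *Let $t\ge2$, and let query $q_i$ be answered by an $f_i$-DP mechanism that sees only the rows it covers and the earlier outputs. For every constant $c\ge1$, one can compute in polynomial time a formula $\tilde f$, built from the $f_i$ by $\otimes$ and lce, such that*
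$$f_\gamma^{\otimes r}\le\tilde f\le f_\gamma,\qquad r=\Big\lceil\frac t{c\log t}\Big\rceil.$$
*In particular, the composition is $\tilde f$-DP.*

*Proof.* Split $[t]$ into $r$ blocks $I_1,\dots,I_r$ of size at most $\lceil c\log t\rceil$. Let $g_j$ be the function $f_\gamma$ of block $I_j$ alone. A formula for it is found by checking at most $2t^c$ subsets. Put $\tilde f=g_1\otimes\dots\otimes g_r$.

Each $g_j$ is an envelope of a subfamily of the functions that define $f_\gamma$. So $g_j\ge f_\gamma$, and $\tilde f\ge f_\gamma^{\otimes r}$. If the queries indexed by $I$ overlap, then so do those indexed by each $I\cap I_j$. Therefore
$$\bigotimes_{i\in I}f_i=\bigotimes_{j=1}^r\ \bigotimes_{i\in I\cap I_j}f_i\ge\tilde f.$$
As $\tilde f$ is convex, $\tilde f\le f_\gamma$. The last claim follows from Theorem 1. ∎

For GDP mechanisms, $\tilde f$ is a Gaussian trade-off function whose squared parameter is computed by sums and maxima. The order of $r$ is already optimal in this case. Indeed, if all $f_i$ equal $G_1$, then $f_\gamma^{\otimes r}\le G_{\tilde\mu}\le f_\gamma$ means $\gamma\le\tilde\mu^2\le r\gamma$, and Corollary 1 applies. For general $f_i$, evaluating tensor products numerically is a separate problem [22].

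## 7 Related Work

The closest work is that of Smith et al. [1]. It builds on the NP-hardness result of Xiao and Tao [4] and the clique bound of Inan et al. [5]. Later work extends composition to other neighboring relations [23], to continual mechanisms [24], and to adaptively chosen privacy parameters [25]. Those papers concern which guarantees are valid. We know of no earlier tight bound on which guarantees can be computed from a set of predicate queries.

Lemma 2 rests on an idea of Lin [11]: in a suitable random bipartite graph, small sets have many common neighbors and larger sets have few. Lin uses it to separate sets of $k$ and $k+1$ vertices in his proof that the biclique problem is W[1]-hard.

Theorem 3 belongs to a line of work on parameterized minimization problems. Marx [16] used hashing to create gaps for monotone circuits, and Guruswami, Ren and Sandeep [15] obtained constant gaps for list assignments. For set cover, which is the case of one label per value, Karthik, Laekhanukit and Manurangsi [13] and Lin [12] obtained gaps that are powers of $\log n$, with an exponent that tends to zero with $k$. A recent preprint of Guruswami and Ren [14], which we cite from memory, reaches $\log n/\log\log n$ by hashing a candidate solution and enumerating the possible refutations. Our challenges follow the same general plan. Inserted into Lemma 2, each of these gaps would leave an unbounded factor between the upper and lower bounds.

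The new step in Theorem 3 is to charge for fingerprints of whole tuples, and to let the challenge resolve their collisions. A refutation then takes a number of bits per label that depends only on $k$, which gives a gap linear in $\log n$. The ingredients are standard. Property (U) is that of a universal set [17], and Hall's theorem is applied to expanders in a similar way in bit-probe data structures [18].

## 8 Limitations

- The tight lower bound is conditional, and the reduction is randomized. Some assumption from parameterized complexity is unavoidable. Deciding whether a block of $k\log t$ queries has a given overlap needs only $k\log t$ nondeterministic bits, so this problem lies in W[P] [28]. If $\mathrm{FPT}=\mathrm{W[P]}$, letting $k$ grow slowly in Section 6.2 gives ratio $o(t/\log t)$.
- The results are worst-case and asymptotic, and the hard instances use large attributes. They do not conflict with the experiments in [1]. They also do not apply to non-empty range queries, for which $\gamma=\omega$, because pairwise intersecting boxes have a common point.
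- Accountants, and the noise distributions in Theorem 4, depend only on the queries. Mechanisms that drop or clip heavily queried individuals [26] change the answers and are not covered.

## 9 Conclusion and Future Work

Under the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$, we have determined how much of optimal parallel composition can be certified in polynomial time. For overlap $s$, the best worst-case report has order $t^{1-c/s}+s$, where $c$ can be any constant but cannot grow with $t$. A fixed utility gain can be guaranteed for logarithmic overlap, and not beyond.

Two questions remain. The first is whether the reduction can be derandomized. Our route would need explicit dense bipartite graphs without complete bipartite subgraphs of logarithmic size. The second concerns overlaps $s$ much larger than $\log t$. There the certifiable utility gain tends to zero, and we do not know whether the rate $(\log t)/s$ given by Section 6.1 for $s\le\sqrt t$ is optimal.
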